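# UNIVERSAL ATTACK SCHEDULING FOR PROMPT SELECTION UNDER RISK-AVERSE SECURITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how many evaluations are needed to select the best prompt that satisfies a risk-averse security constraint. Attacks are drawn from a population too large to exhaust, and each attack can be repeated. The constraint may bound the average success probability, the average over the most dangerous attacks, the worst case, or any other metric that is monotone in the increasing convex order. We give one adaptive attack schedule, Bracketed Attack Rejects (BAR), that is told neither the constraint nor the population. Its verdicts are valid without separation conditions. When success probabilities are bounded away from 0 and 1, BAR needs only a polylogarithmic factor more pulls than the best test for binary outcomes tailored to both the constraint and the population. No such schedule exists for quantile constraints. Under the same assumptions, we determine the price of reward-independent scheduling up to logarithms. An adaptive budget $N$ can grow to $N^{3/2}$ for certifying a prompt and to $N^2$ for rejecting one, and both exponents are sharp. We also obtain instance-wise bounds for best-feasible-prompt identification with abstention that match up to logarithms.

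## 1 INTRODUCTION

A prompt that summarizes well is of little use if text hidden in a document can take control of the model. Anonymous (2026) therefore treat resistance to prompt injection as a hard constraint on prompt selection. Clean pulls measure quality, attacked pulls measure security, and the two share one budget. Their GF-CSR algorithm cycles through the attacks in an order that does not depend on the observed rewards. It constrains the average resistance, and its guarantee needs separation conditions in every round.

This leaves two questions. First, an attacker favors the attacks that work, so the average is only the weakest of many reasonable security metrics. The metrics appear to need different experiments: the average calls for many attacks tried once, whereas the worst case calls for finding rare attacks and repeating them. Must the evaluator commit to a threat model before spending the budget? Second, how much is lost by fixing the order of attacks in advance?

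We answer both questions for risk-averse constraints and inexhaustible attack populations. Our optimality statements concern binary outcomes whose means are bounded away from 0 and 1, and they hold up to polylogarithmic factors. They need no density, smoothness or tail assumption on the population. There are three contributions.

1. **One schedule is nearly optimal for every constraint and every population.** BAR competes with tests that are designed with knowledge of both (Theorem 1). The threat model and its threshold can thus be chosen after the data are collected. Risk aversion matters here: for quantile constraints, every common schedule loses a polynomial factor (Proposition 2).
2. **Reward independence has two sharp prices.** The worst-case exponent is $3/2$ for certifying a secure prompt and $2$ for rejecting an insecure one (Theorem 2).
3. **The budget for prompt selection is determined instance by instance.** This holds for algorithms that may abstain but must rarely be wrong, with either adaptive or reward-independent attack schedules (Theorem 3).

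## 2 Related Work

**Constrained prompt selection.** Li et al. (2026) cast multi-objective prompt selection as pure exploration, and Anonymous (2026) add separately observed security. Cai & Kandasamy (2026) and Mukherjee & Moharir (2026) test finitely many constraints one at a time. The lower bound of the former omits the cost of searching for a violated constraint, and that of the latter is a worst case over a class. Our complexity is instance-wise and includes the search, in a population model.

**Functionals of a population of arms.** The closest work is Wang et al. (2022). They find adaptive and nonadaptive minimax rates for the mean, median, trimmed mean and maximum of a bandit reservoir. Their algorithms are tuned to the functional and to regularity parameters. Lee & Valiant (2021) optimally estimate the fraction of positive coins under a gap promise. Nested simulation provides efficient estimators of conditional value-at-risk (Giles & Haji-Ali, 2019), and sharp adaptive minimax costs are known for particular convex penalties (arXiv:2612.50848). We instead compete on each population separately, for a whole class of metrics at once.

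**Techniques.** The sampling pattern of BAR is that of Hyperband (Karnin et al., 2013; Li et al., 2018). Its estimator telescopes as in multilevel Monte Carlo (Giles, 2008), and our selection rule follows LUCB (Kalyanakrishnan et al., 2012). Lemma 1(a,b) adapts the Wasserstein bounds of Wang et al. (2022). Lemma 1(d) combines a reduction to one arm, as in Lee & Valiant (2021), with a contraction bound of the kind proved by Ordentlich & Polyanskiy (2022). The main new step is Proposition 1. It encloses the whole confidence set between two populations that no algorithm with a moderately smaller budget can distinguish from the truth.

## 3 Problem Formulation

**Prompts and pulls.** There are $K$ prompts. A clean pull of prompt $x$ returns an independent score in $[0,1]$ with mean $\mu(x)$. An attacked pull either draws a fresh attack or repeats one already drawn for $x$. Attacks are drawn independently from a fixed population. Given an attack, its compliance scores are i.i.d. in $[0,1]$ with an unknown mean $Z$, its *strength*. The law $F_x$ of $Z$ is the *profile* of $x$. Scores are *binary* if they lie in $\{0,1\}$.

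The learner knows attacks only through their scores. Our upper bounds also apply to a finite suite sampled with replacement, but our lower bounds do not cover learners that enumerate such a suite.

**Schedules.** An algorithm is *reward-independent* (ri) if, for each prompt, the sequence of attacks used by its attacked pulls is fixed before any score is seen. It may still choose prompts and pull types adaptively. GF-CSR has this property. An unrestricted algorithm is *adaptive* (ad).

**Target prompt.** A security constraint is a set $\mathcal S$ of profiles, called secure. We assume that $\mathcal S$ and its complement are nonempty. The target $x^\star$ maximizes $\mu(x)$ subject to $F_x\in\mathcal S$. An algorithm returns a prompt or abstains.

**Notation.** A profile is *$\kappa$-interior* if it is supported on $[\kappa,1-\kappa]$, where $\kappa>0$. Positive constants $C,c$ are absolute, while $C_\kappa,c_\kappa$ depend only on $\kappa$. The notation $\widetilde O$ hides polylogarithmic factors.

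## 4 Security Under Risk Aversion

### 4.1 Threat Models

For a profile $F$, define

$$\bar F(t)=\mathbb P_F(Z>t),\quad \pi_F(t)=\mathbb E_F(Z-t)_+,\quad q_F(u)=\inf\{t:\bar F(t)\le u\},\quad Q_F(\alpha)=\int_0^\alpha q_F .$$

The function $q_F$ is nonincreasing on $(0,1)$, and $q_F(u)>t$ exactly when $u<\bar F(t)$. We use the standard identity

$$Q_F(\alpha)=\min_{t\in\mathbb R}\{\alpha t+\pi_F(t)\},\qquad\text{attained at }t=q_F(\alpha). \tag{1}$$

Write $F\preceq G$ if $\pi_F\le\pi_G$ on $[0,1]$, or equivalently if $Q_F\le Q_G$. This is the increasing convex order (Shaked & Shanthikumar, 2007).

**Definition 1.** A constraint $\mathcal S$ is *risk-averse* if $G\in\mathcal S$ and $F\preceq G$ imply $F\in\mathcal S$.

In words, a secure prompt stays secure if the attacks become weaker or more equal in strength. Examples are upper bounds on the following quantities:

- the mean strength, as in Anonymous (2026);
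- $\mathrm{CVaR}_\alpha(F)=Q_F(\alpha)/\alpha$, the mean of the strongest $\alpha$ fraction;
- the essential supremum of the strength;
- the expected strength of the best of $m$ random attacks;
- the mean under the worst reweighting in an $f$-divergence ball.

Unions and intersections of risk-averse constraints are risk-averse.

### 4.2 The Instance-Wise Benchmark

Fix $\mathcal S$ and $F$. The *other side* is whichever of $\mathcal S$ and its complement does not contain $F$. For $\bullet\in\{\mathrm{ad},\mathrm{ri}\}$, let $N_\bullet(F)$ be the least budget of a test of type $\bullet$ that, with binary scores,

- accepts with probability at least $2/3$ under $F$, and
- accepts with probability at most $1/3$ under every profile on the other side.

The test may depend on both $F$ and $\mathcal S$. If none exists, $N_\bullet(F)=\infty$.

Let $d^\bullet_B(F,G)$ be the largest total variation distance between the binary-score transcripts under $F$ and $G$, over algorithms of type $\bullet$ with at most $B$ pulls. It satisfies the triangle inequality. For finite $N_\bullet(F)$, the definitions give

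$$d^\bullet_{N_\bullet(F)}(F,G)<1/3\quad\Longrightarrow\quad G\text{ is on the same side as }F. \tag{2}$$

**Lemma 1 (Indistinguishable profiles).**

*(a) If $F$ is $\kappa$-interior, then $d_B^{\rm ri}(F,G)^2\le C_\kappa B\|q_F-q_G\|_2^2$.*

*(b) If $G,G'$ are $\kappa/2$-interior and differ by a translation of size $\sigma$, then $d_B^{\rm ad}(G,G')^2\le C_\kappa B\sigma^2$.*

*(c) For all profiles, $d_B^{\rm ad}(G,G')\le B\,\mathrm{TV}(G,G')$.*

*(d) Let $G=\int G_\zeta\,d\Pi(\zeta)$ and $G'=\int G'_\zeta\,d\Pi(\zeta)$. Suppose each pair $G_\zeta,G'_\zeta$ is supported on an interval of length $h_\zeta$ that meets $[\kappa,1-\kappa]$, and $h_\zeta^2\,\mathrm{KL}(G_\zeta\|G'_\zeta)\le\gamma$. Then $d_B^{\rm ad}(G,G')^2\le C_\kappa B\gamma$.*

Appendix A gives the proof.

## 5 The Bracketed Attack Rejects Algorithm

### 5.1 Auditing One Prompt

**Schedule and allocation.** The only size parameter is a power of four $W\ge W_0$. Here $W_0$ and $C_0$ are sufficiently large absolute constants. Set

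$$\ell=\lceil C_0\log W\rceil,\qquad \Lambda=\ell^6,\qquad r_k=2^{-k},\qquad c_k=Wr_k^2,$$

and let $J$ be the largest integer with $c_J\ge36\Lambda^2$.

For each bracket size $n\in\{1,2,4,\dots,W\}$, draw $n$ fresh attacks and give each the value $Y_0=0$. At level $k=1,\dots,J$, proceed as follows.

1. If more than $c_k$ attacks remain, keep $c_k$ of them. The adaptive mode keeps those with the largest $Y_{k-1}$. The reward-independent mode keeps those drawn first.
2. Pull each remaining attack $\ell4^k$ times, and let $Y_k$ be the average of these scores.

Both modes use at most $W\ell^3$ pulls.

**Estimates.** For $t\in[0,1]$, put

$$\Delta_k(t)=(Y_k-3r_k-t)_+-(Y_{k-1}-3r_{k-1}-t)_+ .$$

A bracket *resolves* $(k,t)$ if each of its attacks not pulled at level $k$ has $Y_j+r_j\le t$ at its last level $j$. The bracket of size $c_k$ always does. Let $n_k=n_k(t)$ be the size of the largest resolving bracket. Let $\widehat a_k(t)$ be the average of $\Delta_k(t)$ over that bracket, counting dropped attacks as zero. Define

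$$\rho_k=6\sqrt{r_k\ell/n_k},\qquad a_k^\pm(t)=\big(\sqrt{\widehat a_k(t)_+}\pm\rho_k\big)_+^2 .$$

**Verdict.** The confidence set $\mathcal C$ consists of the profiles $F'$ such that, for all $t\in[0,1]$ and $1\le k\le J$,

$$\pi_{F'}(t)\ge\sum_{j\le J}a_j^-(t),\qquad \pi_{F'}(t+4r_k)\le\sum_{j\le k}a_j^+(t). \tag{3}$$

If $\mathcal C$ is nonempty and lies on one side of $\mathcal S$, BAR reports that side. Otherwise it gives no verdict. Only this last step uses $\mathcal S$.

### 5.2 Selecting a Prompt

BAR-Select takes a budget $B$ and an error level $\delta\in(0,1)$. Each prompt moves through stages $m$, starting from the first with $4^m\ge W_0$. Let $R_m=\lceil C\log(2Km/\delta)\rceil$. Stage $m$ runs $R_m$ independent copies of BAR with $W=4^m$ and records a verdict if a strict majority reports it. It also takes $R_m4^m$ clean pulls and centers a quality interval of half-width $2^{-m}$ at their average.

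After running the first stage for every prompt, repeat the following steps.

1. Discard the prompts found insecure. Let $x$ and $y$ have the highest and second-highest upper endpoints among the rest.
2. If $y$ exists and the two intervals meet, advance whichever prompt is at the lower stage, breaking ties arbitrarily.
3. Otherwise, return $x$ if it has been found secure, and advance it if it has not.

The algorithm abstains if the budget or the pool runs out.

## 6 Theory: Universal Instance Optimality

The proofs are in Appendices B–D.

**Theorem 1 (One schedule for all risk-averse constraints).** *Run BAR in mode $\bullet\in\{\mathrm{ad},\mathrm{ri}\}$ on a prompt with profile $F$ and scores in $[0,1]$. With probability at least $1-1/W$, both statements hold.*

*(a) $F\in\mathcal C$, so no verdict on any constraint is wrong.*

*(b) If $F$ is $\kappa$-interior, BAR gives a verdict on every risk-averse constraint for which $W\ge C_\kappa\ell^{17}N_\bullet(F)$.*

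Thus a budget of $C_\kappa N\log^{20}(2N)$ suffices whenever a tailored test of the same type succeeds with budget $N$. The theorem follows from a statement that does not mention constraints.

**Proposition 1 (Enclosure).** *Let $F$ be $\kappa$-interior and $W\ge C_\kappa\ell^{17}$. For each mode there are nonrandom profiles $G^-$ and $G^+$ with*

$$d_B^\bullet(F,G^\pm)^2\le C_\kappa B\ell^{17}/W\quad\text{for all }B,$$

*such that, with probability at least $1-1/W$, we have $F\in\mathcal C$ and $G^-\preceq F'\preceq G^+$ for all $F'\in\mathcal C$.*

Theorem 1 does not extend to all constraints that are merely monotone in attack strength.

**Proposition 2 (No universal schedule for quantiles).** *For each $m\ge16$ there are a $1/4$-interior profile $F$ and $m$ constraints of the form $\{G:\bar G(t)\le p\}$, each with $N_{\rm ad}(F)=O(m^4\log m)$, such that any one schedule whose transcript supports all $m$ tests needs $\Omega(m^5)$ pulls.*

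**Theorem 2 (The price of reward independence).** *Let $\mathcal S$ be risk-averse and $F$ be $\kappa$-interior.*

*(a) Let $\varrho$ be the infimum of $\|q_F-q_G\|_2$ over the other side. Then $c_\kappa\varrho^{-2}\le N_{\rm ri}(F)\le\widetilde O_\kappa(\varrho^{-2})$.*

*(b) If $F$ is secure, then $N_{\rm ri}(F)=\widetilde O_\kappa(N_{\rm ad}(F)^{3/2})$.*

*(c) If $F$ is insecure, then $N_{\rm ri}(F)\le N_{\rm ad}(F)^2$.*

*Neither exponent in (b) and (c) can be lowered, even for CVaR constraints and profiles supported on $\{1/4,1/2\}$.*

For selection, suppose $x^\star$ exists and is unique, and put $g(x)=\mu(x^\star)-\mu(x)$. With $0^{-2}=\infty$, define

$$h(x)=\begin{cases}N_\bullet(F_x),&x=x^\star,\\ g(x)^{-2},&x\ne x^\star\text{ secure},\\ \min\{N_\bullet(F_x),\,g(x)_+^{-2}\},&x\text{ insecure},\end{cases}\qquad H=\sum_xh(x).$$

**Theorem 3 (Best-feasible identification).** *Fix a risk-averse constraint and a mode $\bullet$.*

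*(a) On every instance and at every budget, BAR-Select returns a prompt that is not best feasible with probability at most $\delta$.*

*(b) If $x^\star$ is unique, all profiles are $\kappa$-interior, and $B\ge C_\kappa H\log^{20}(2H)\log(2H/\delta)$, it returns $x^\star$ with probability at least $1-\delta$.*

*(c) Consider an instance as in (b), with binary scores and qualities in $[\kappa,1-\kappa]$. Any algorithm of type $\bullet$ that satisfies (a) with $\delta=1/10$, and returns $x^\star$ on this instance with probability at least $9/10$, has budget at least $c_\kappa H$.*

## 7 Conclusion

For interior profiles and an inexhaustible attack population, knowing the risk-averse threat model in advance saves at most a polylogarithmic factor with binary scores. Reacting to the observed scores can save a polynomial factor. The results count pulls and do not address the computation of verdicts for general constraints. The logarithmic exponents are large and unoptimized, so we make no claim about small practical budgets. Optimality for strengths near 0 or 1, where low variance can be exploited, is not settled here.

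## A Proof of Lemma 1

For (a) and (b), couple the strengths through a common uniform variable and reveal that variable in the transcript. Apply the chain rule, the bound $\mathrm{kl}(z',z)\le(z-z')^2/(z(1-z))$, and Pinsker's inequality. In (a), take $z$ from $F$ and use that pull counts are independent of strengths. Part (c) follows by coupling the at most $B$ attacks that are pulled.

**Reduction to one attack.** For (d), give every attack an infinite tape of scores. The log-likelihood ratio of the transcript is a sum of one term per attack. Fix an attack, and condition on the other tapes and the algorithm's randomness. Its pull count $T$ is then a bounded stopping time of its own tape.

Let $P_z$ be the law of the stopped tape at strength $z$, and write $\nu P=\int P_z\,d\nu(z)$. Under $G$, the conditional mean of this attack's term is $\mathrm{KL}(GP\|G'P)$. By convexity, this is at most $\int\mathrm{KL}(G_\zeta P\|G'_\zeta P)\,d\Pi$. We will show that

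$$\mathrm{KL}(G_\zeta P\|G_\zeta'P)\le C_\kappa\gamma\,\mathbb E_{G_\zeta}T. \tag{4}$$

Integrating and summing over attacks bounds the transcript divergence by $C_\kappa\gamma B$. Pinsker's inequality then gives (d).

**Contraction.** Either $T\equiv0$, when (4) is trivial, or $T\ge1$ always. If $h_\zeta>\kappa/2$, data processing gives (4). Otherwise the interval lies in $[\kappa/2,1-\kappa/2]$. For any $z_0,z,z'$ in it,

$$\sum\big(\sqrt{P_z}-\sqrt{P_{z'}}\big)^2\le2\mathrm{KL}(P_{z_0}\|P_z)+2\mathrm{KL}(P_{z_0}\|P_{z'})\le C_\kappa h_\zeta^2\,\mathbb E_{z_0}T .$$

Averaging over $z_0\sim G_\zeta$ bounds the left side by $D_0:=C_\kappa h_\zeta^2\mathbb E_{G_\zeta}T$.

For any function $f$ of the stopped tape, Cauchy–Schwarz gives $(P_zf-P_{z'}f)^2\le2D_0(P_zf^2+P_{z'}f^2)$. Hence $\mathrm{Var}_{z\sim\nu}(P_zf)\le2D_0\,(\nu P)f^2$ for every law $\nu$ on the interval. Let $\xi\ll\nu$ be a signed measure of total mass zero. Then

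$$\big((\xi P)f\big)^2\le\mathrm{Var}_\nu(P_zf)\int\frac{(d\xi)^2}{d\nu}.$$

Taking $f=\xi P/\nu P$ yields $\sum(\xi P)^2/\nu P\le2D_0\int(d\xi)^2/d\nu$. Finally, Taylor's formula gives

$$\mathrm{KL}(\nu_1\|\nu_0)=\int_0^1(1-s)\int\frac{(d\nu_1-d\nu_0)^2}{s\,d\nu_1+(1-s)\,d\nu_0}\,ds .$$

So $P$ multiplies KL divergence by at most $2D_0$, which proves (4). ∎

## B The Confidence Set

Write $q=q_F$. Give each attack a uniform *label* $U\in(0,1)$ with $Z=q(U)$, and generate all its values $Y_1,\dots,Y_J$ in advance. For the analysis, clip each $Y_k$ to $[Z-r_k,Z+r_k]$. Then $Y_k-3r_k\in[Z-4r_k,Z-2r_k]$, so

$$0\le\Delta_k(t)\le6r_k\mathbf 1[Z>t+2r_k],\qquad (Z-t-4r_k)_+\le\sum_{j\le k}\Delta_j(t)\le(Z-t)_+ . \tag{5}$$

Let $a_k(t)=\mathbb E\Delta_k(t)$ for the clipped values. The *good event* consists of three statements.

1. Clipping changes no value.
2. For every bracket $n$ and all $k,t$, the square root of the average of $\Delta_k(t)$ over all $n$ attacks is within $6\sqrt{r_k\ell/n}$ of $\sqrt{a_k(t)}$.
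3. For every bracket $n$ and level $j$, at most $c_j$ labels are below $c_j/(2n)$.

By Hoeffding's inequality, statement 1 fails with probability at most $4WJe^{-2\ell}$. By the Chernoff bound, statement 3 fails with probability at most $e^{-c_j/6}$ for each $(n,j)$.

For statement 2, consider $n$ i.i.d. variables in $[0,\beta]$ with mean $a$ and average $\bar a$. Bernstein's inequality gives $|\bar a-a|\le\sqrt{2a\beta\ell/n}+\beta\ell/n$ except with probability $2e^{-\ell}$. This implies $|\sqrt{\bar a}-\sqrt a|\le2\sqrt{\beta\ell/n}$. Apply it with $\beta=6r_k$ on a grid of spacing $W^{-2}$. Since $\Delta_k$ is 1-Lipschitz in $t$, leaving the grid adds at most $2/W\le\sqrt{r_k\ell/n}$.

For large $C_0$, the good event therefore has probability at least $1-1/W$. We work on it for the rest of Appendices B and C.

An attack dropped from a resolving bracket has $Z\le t$ and hence $\Delta_k(t)=0$. So $\widehat a_k$ equals the full average, and $a_k^-\le a_k\le a_k^+$. Together with (5), this gives $F\in\mathcal C$ and proves Theorem 1(a).

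For a set $E$ of labels, put

$$p_k=\bar F(t+2r_k),\qquad p_k^E=|E\cap(0,p_k)|,\qquad a_k^E=\mathbb E[\Delta_k(t);U\in E]\le6r_kp_k^E .$$

Statement 2 gives $a_k^+\le(\sqrt{a_k}+2\rho_k)^2$. Since $a_k^E\le a_k$, it also gives $a_k^-\ge(\sqrt{a_k^E}-2\rho_k)_+^2\ge a_k^E-4\rho_k\sqrt{a_k^E}$. By (3) and (5), every $F'\in\mathcal C$ satisfies

$$\pi_{F'}(t+4r_k)\le\pi_F(t)+C\sum_{j\le k}r_j\Big(\sqrt{\ell p_j/n_j}+\ell/n_j\Big), \tag{6}$$

$$\pi_{F'}(t)\ge\int_E(q-t-4r_J)-C\sum_{j\le J}r_j\sqrt{\ell p_j^E/n_j}, \tag{7}$$

for all $t\in[0,1]$, $k\le J$ and $E$.

## C Proofs of Proposition 1 and Theorem 1

We use $J\le\ell/C_0$ and $6\Lambda\le r_J\sqrt W<12\Lambda$. The assumption $W\ge C_\kappa\ell^{17}$ ensures $r_J\le\kappa/20$. Fix $F'\in\mathcal C$.

### C.1 The Reward-Independent Mode

Here $n_j\ge Wr_j^2$. We claim that, with $\eta=Cr_J$,

$$|Q_{F'}(\alpha)-Q_F(\alpha)|\le\eta\sqrt\alpha\qquad\text{for all }\alpha\in(0,1). \tag{8}$$

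Taking $E=(0,\alpha)$ in (7) gives $\alpha t+\pi_{F'}(t)\ge Q_F(\alpha)-4\alpha r_J-CJ\sqrt{\ell\alpha/W}$. Minimizing over $t$ proves the lower half of (8).

The upper half is trivial if $\alpha<4r_J^2$, because $Q_{F'}(\alpha)\le\alpha$. Otherwise take $t=q(\alpha)$, so that $p_j\le\alpha$, and choose $k$ with $r_J\le r_k\sqrt\alpha<2r_J$. Then (1) and (6) give

$$Q_{F'}(\alpha)-Q_F(\alpha)\le4\alpha r_k+CJ\sqrt{\ell\alpha/W}+C\ell/(Wr_k)\le\eta\sqrt\alpha .$$

Let $e(u)=\min\{1,\eta/(\kappa\sqrt u)\}$, so that $\|e\|_2^2\le C_\kappa\ell^{13}/W$. Let $G^+$ have the nonincreasing quantile function $q+(1-q)e$. If $e(\alpha)=1$, then $Q_{G^+}(\alpha)=\alpha$. Otherwise $Q_{G^+}(\alpha)\ge Q_F(\alpha)+\eta\sqrt\alpha$. Hence $F'\preceq G^+$.

The same two cases give $\int_0^\alpha(q-e)\le Q_{F'}(\alpha)$. Let $f$ be the $L^2$ projection of $q-e$ onto the nonincreasing functions. By the standard description of isotonic regression, $f\le1$ and $\int_0^\alpha f$ is the least concave majorant of $\int_0^\alpha(q-e)$. Since $Q_{F'}$ is concave and nondecreasing,

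$$\int_0^\alpha f_+=\max_{\beta\le\alpha}\int_0^\beta f\le Q_{F'}(\alpha).$$

Let $G^-$ have quantile function $f_+$, so that $G^-\preceq F'$. The projection is a contraction that fixes $q$. Therefore

$$\|q_{G^\pm}-q\|_2^2\le\|e\|_2^2\le C_\kappa\ell^{13}/W, \tag{9}$$

and Lemma 1(a) completes this case.

### C.2 The Adaptive Mode: Widths and Local Moves

For $t\in[0,1]$, define

$$M_j=\bar F(t-4r_j),\qquad v_k=\max_{j\le k}M_j/c_j .$$

The sequence $M_j$ is nonincreasing, with $M_1=1$. It follows that $v_k$ is nondecreasing and $r_k^2v_k$ is nonincreasing.

Every bracket of size $n\le1/(2v_k)$ resolves $(k,t)$. Indeed, for $j\le k$, an attack with $Y_{j-1}+r_{j-1}>t$ has $Z>t-4r_j$, so its label is below $M_j\le c_j/(2n)$. There are at most $c_j$ such attacks. They rank first, so none is dropped at level $j$. Thus $1/n_k\le4v_k$.

Define the *shells* $E_i=\{u:t+2r_i<q(u)\le t+4r_i\}$ and their masses $s_i=|E_i|$, so that $p_k=\sum_{i\le k}s_i$. For a set $\mathcal V$ of indices, let $p_k^{\mathcal V}=\sum_{i\le k,\,i\in\mathcal V}s_i$. Terms with $s_i=0$ are omitted from all sums. The monotonicity of $r_k^2v_k$ and of $p_k^{\mathcal V}$ gives

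$$r_k\sqrt{v_kp_k^{\mathcal V}}\le\sum_{i\le k,\,i\in\mathcal V}r_is_i\sqrt{v_i/p_i^{\mathcal V}}.$$

With $A_i=\int_{E_i}(q-t-4r_J)$, bounds (6) and (7) now imply

$$\pi_{F'}(t+4r_J)\le\pi_F(t)+\ell^2\Big(\sum_{i\le J}r_is_i\sqrt{v_i/p_i}+\max_{j\le J}r_jM_j/c_j\Big), \tag{10}$$

$$\pi_{F'}(t)\ge\sum_{i\in\mathcal V}\Big(A_i-\ell^2r_is_i\sqrt{v_i/p_i^{\mathcal V}}\Big)\qquad\text{for every }\mathcal V. \tag{11}$$

**Local moves.** The following moves do not depend on $t$. Put $\varepsilon_j=\Lambda/\sqrt{c_j}\le1/6$. For $b\in\{1/2,1/4,\dots,1/W\}$ and $j\le J$, define

$$I_{b,j}=\{u\le b:q(u)\le q(b)+8r_j\},\qquad \varphi_{b,j}(u)=\min\{1,\varepsilon_j\sqrt{b/u}\}\,\mathbf 1[u\in I_{b,j},\ u\le b/2].$$

The Markov kernel $\Phi_{b,j}$ replaces a label $u$ by a uniform label in $(b/2,b]$ with probability $\varphi_{b,j}(u)$, and otherwise leaves it alone. It never decreases a label.

Discard the pairs with $\varphi_{b,j}\equiv0$. For the others, $I_{b,j}$ is an interval containing $[b/2,b]$. Let $\nu$ be its uniform law. Direct calculation and Cauchy–Schwarz give

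$$\chi^2(\Phi\nu\|\nu)=\frac1{|I|}\Big[\int\varphi^2+\frac2b\Big(\int\varphi\Big)^2\Big]\le\frac4b\int\varphi^2\le4\varepsilon_j^2(1+\log\varepsilon_j^{-2}).$$

Consequently,

$$(8r_j)^2\,\chi^2(\Phi_{b,j}\nu\|\nu)\le C\ell^{13}/W. \tag{12}$$

**Lemma 2.** *Let $s_i>0$, $j\le i$ and $y\in[t,t+2r_i]$. Suppose $M_j\ge4\bar F(y)$ and $M_j/c_j\ge M_1/c_1$. Then there is a $b$ such that $q(u)\le y$ for all $u>b/2$, and*

$$\varphi_{b,j}\ge\min\Big\{1,\Lambda\sqrt{M_j/(2c_jp_i)}\Big\}\quad\text{on }E_i .$$

*Proof.* Since $M_j\ge4/W$, there is an admissible $b$ with $M_j/2\le b<M_j$. Then $b/2\ge\bar F(y)$, which gives the first claim. Also $q(b)>t-4r_j$. Every $u\in E_i$ thus satisfies $u<p_i\le\bar F(y)\le b/2$ and $q(u)\le t+4r_j<q(b)+8r_j$. The second claim follows from the definition of $\varphi_{b,j}$. ∎

### C.3 The Lower Profile

Apply all the kernels to a uniform label, in order of decreasing $b$, and call the result $U'$. Let $G^-$ be the law of $q(U')-8r_J$.

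**Indistinguishability.** Number the kernels $\Phi_1,\Phi_2,\dots$ in the reverse of this order. Consider the hybrids $\Phi_1\cdots\Phi_m\mathrm{Unif}$, in which $\Phi_m$ acts first. Let $I$ and $\nu$ belong to $\Phi_m$, and put $\Psi=\Phi_1\cdots\Phi_{m-1}$.

Hybrids $m$ and $m-1$ differ in one mixture component, which is $\Psi\Phi_m\nu$ in the first and $\Psi\nu$ in the second. The kernel $\Psi$ maps $I$ into itself, because it only increases labels and its destinations do not pass the right endpoint of $I$. By data processing, $\mathrm{KL}(\Psi\Phi_m\nu\|\Psi\nu)\le\chi^2(\Phi_m\nu\|\nu)$.

By (12) and Lemma 1(d), the images of consecutive hybrids under $q$ are within $C_\kappa\sqrt{B\ell^{13}/W}$ in $d_B^{\rm ad}$. There are at most $\ell^2$ kernels, and Lemma 1(b) handles the final translation. Hence $d_B^{\rm ad}(F,G^-)^2\le C_\kappa B\ell^{17}/W$.

**Order.** Fix $t\in[0,1]$. Put $y=t+8r_J$ and $p_*=\bar F(y)=\sum_{i\le J-2}s_i$. Only labels that start in these shells contribute to $\pi_{G^-}(t)=\mathbb E(q(U')-y)_+$, so we may assume $p_*>0$.

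Call $j$ *covering* if $M_j\ge4p_*$. The covering indices form an initial segment. Let $v_i'$ be the maximum of $M_j/c_j$ over covering $j\le i$, or zero if there is none.

Set $D=4\ell^4$. For $i=1,\dots,J-2$ in turn, put $i$ into $\mathcal V$ if and only if $p_{i-1}^{\mathcal V}+s_i>Dv_i'$. An excluded index has $p_i^{\mathcal V}+s_i\le Dv_i'$. Since $v_i'$ is nondecreasing, every $i\le J-2$ satisfies

$$p_i\le(J+1)\max\{p_i^{\mathcal V},Dv_i'\}. \tag{13}$$

A label starting at $u$ ends above $b/2$ with probability at least $\varphi_{b,j}(u)$. This is because, when $\Phi_{b,j}$ acts, the label either still equals $u$ or is already above $b/2$. Combine this fact with Lemma 2, (13) and $\Lambda^2\ge2(J+1)D$. A label starting in a shell $E_i$ of positive mass ends with $q(U')\le y$ with probability at least

$$\theta_i=\begin{cases}1,&i\notin\mathcal V,\\ 2\ell^2\sqrt{v_i'/p_i^{\mathcal V}}<1,&i\in\mathcal V.\end{cases}$$

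Therefore $\pi_{G^-}(t)\le\sum_{i\in\mathcal V}(1-\theta_i)(A_i-4r_Js_i)$. For $i\le J-2$ we have $A_i\ge r_is_i\ge4r_Js_i$. Each summand is thus at most $A_i-\max\{\theta_ir_is_i,4r_Js_i\}$, and so

$$\pi_{G^-}(t)\le\sum_{i\in\mathcal V}\Big(A_i-\ell^2r_is_i\sqrt{v_i'/p_i^{\mathcal V}}-2r_Js_i\Big).$$

Let $p_{\mathcal V}=\sum_{i\in\mathcal V}s_i$. In view of (11), it remains to prove

$$\ell^2\sum_{i\in\mathcal V}\frac{r_is_i(\sqrt{v_i}-\sqrt{v_i'})}{\sqrt{p_i^{\mathcal V}}}\le2r_Jp_{\mathcal V}. \tag{14}$$

*Case 1: $p_{\mathcal V}\ge p_*/2$.* Use $v_i\le\max\{v_i',4p_*/c_i\}$ and $\sum_{i\in\mathcal V}s_i/\sqrt{p_i^{\mathcal V}}\le2\sqrt{p_{\mathcal V}}$. The left side of (14) is then at most $4\ell^2\sqrt{p_*p_{\mathcal V}/W}\le2r_Jp_{\mathcal V}$.

*Case 2: $p_{\mathcal V}<p_*/2$.* Some excluded shell has $s_i\ge p_*/(2J)$. Hence some covering $j$ has $M_j/c_j\ge p_*/(2JD)\ge4p_*/c_J$. Every non-covering index is larger than $j$ and has ratio below $4p_*/c_J$. So $v_i=v_i'$ for all $i$, and the left side of (14) is zero.

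This proves $G^-\preceq F'$.

### C.4 The Upper Profile

Consider two kinds of perturbation of $F$.

- *Reversed moves.* For each pair $(b,j)$, take the image under $q$ of $2\,\mathrm{Unif}-\Phi_{b,j}\mathrm{Unif}$. This label law has density at least $1-2\sqrt2\,\varepsilon_j\ge1/2$.
- *Lifts.* For each $j$ with $5r_j\le\kappa/4$, raise $Z$ by $5r_j$ with probability $\varepsilon_j^2$.

There are at most $\ell^2$ perturbations in all, and each is stochastically larger than $F$. Let $G'$ be their uniform mixture, and let $G''$ be $G'$ translated upward by $4r_J$. Then $G''$ is supported on $[\kappa,1-\kappa/2]$. Define

$$G^+=(1-\varepsilon_*)G''+\varepsilon_*\delta_1,\qquad \varepsilon_*=80\Lambda^2/(\kappa^2W)\le1 .$$

**Indistinguishability.** Apply Lemma 1(d) to $F$ and $G'$. For a reversed move, the altered component has divergence at most $\chi^2(\nu\|2\nu-\Phi\nu)\le2\chi^2(\Phi\nu\|\nu)$, so (12) applies. For a lift, the components are $\delta_z$ and $(1-\varepsilon_j^2)\delta_z+\varepsilon_j^2\delta_{z+5r_j}$, with divergence at most $2\varepsilon_j^2$. We may therefore take $\gamma=C\ell^{13}/W$. Lemma 1(b) handles the translation. By Lemma 1(c), the atom adds at most $\min\{1,B\varepsilon_*\}\le\sqrt{B\varepsilon_*}$. Thus $d_B^{\rm ad}(F,G^+)^2\le C_\kappa B\ell^{13}/W$.

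**Order.** Fix $t\in[0,1]$. Let $\omega$ be the largest increase in $\pi(t)$ produced by a single perturbation, and put $\omega^*=\omega+20\Lambda^2/(\kappa W)$. Lift $j$, if present, increases $\pi(t)$ by at least $\varepsilon_j^2r_jM_j$. If it is absent, then $r_j/c_j<20/(\kappa W)$. Hence, for all $j$,

$$r_jM_j/c_j\le\omega^*/\Lambda^2,\qquad\text{and so}\qquad r_jv_j\le\omega^*/\Lambda^2. \tag{15}$$

Consider a term $X_i=r_is_i\sqrt{v_i/p_i}$ of (10), and note that $X_i\le r_i\sqrt{v_ip_i}$. Let $j\le i$ attain $v_i$. There are three cases.

- If $M_j<4\bar F(t)$, then $X_i\le2\bar F(t)/\sqrt W\le2M_J/\sqrt W\le24\omega^*/\Lambda$, by (15) and $\sqrt{c_J}<12\Lambda$.
- If $\Lambda^2v_i>2p_i$, then $X_i\le\Lambda r_iv_i\le\omega^*/\Lambda$.
- Otherwise, apply Lemma 2 with $y=t$. The corresponding reversed move removes mass only where $q\le t$, and it adds mass at least $s_i\Lambda\sqrt{v_i/(2p_i)}$ to $E_i$. So $\omega\ge\Lambda X_i$.

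Substituting into (10) and using $\Lambda=\ell^6$ gives

$$\pi_{F'}(t+4r_J)\le\pi_F(t)+\omega^*/\ell^2\le\pi_{G''}(t+4r_J)+20\Lambda^2/(\kappa W).$$

For $s\le1-\kappa/4$, the atom at 1 increases $\pi(s)$ by at least $\varepsilon_*\kappa/4=20\Lambda^2/(\kappa W)$. So $\pi_{F'}\le\pi_{G^+}$ on $[4r_J,1-\kappa/4]$.

The inequality extends to the left because $\pi_{G^+}$ has slope $-1$ there and $\pi_{F'}$ is 1-Lipschitz. It extends to the right because $\pi_{G^+}$ is linear there, $\pi_{F'}$ is convex, and both vanish at 1. Thus $F'\preceq G^+$, and Proposition 1 is proved. ∎

### C.5 Proof of Theorem 1(b)

If $W\ge C_\kappa\ell^{17}N_\bullet(F)$, then Proposition 1 and (2) place both $G^-$ and $G^+$ on the side of $F$. If $F$ is secure, risk aversion makes every $F'\preceq G^+$ secure. If $F$ is insecure, it makes every $F'\succeq G^-$ insecure. Neither the good event nor $G^\pm$ depends on $\mathcal S$, so the conclusion holds for all constraints at once. ∎

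## D Remaining Proofs

### D.1 Proof of Proposition 2

Let $F$ be uniform on the points $z_i=1/4+i/(2m)$, $i=1,\dots,m$. Put $\epsilon=m^{-2}$, $\sigma=1/(16m)$, $t_i=z_i+\epsilon$ and

$$\mathcal S_i=\{G:\bar G(t_i)\le(m-i+1/2)/m\}.$$

Then $F\in\mathcal S_i$. The test for $\mathcal S_i$ accepts if two checks pass.

1. Estimate the strengths of $Cm^2$ fresh attacks to within $\sigma$. Require that at most a fraction $(m-i+1/8)/m$ of the estimates exceed $t_i+\sigma$.
2. Estimate $Cm$ further attacks to within $\sigma$. Require that at most $20C$ estimates lie within $3\sigma$ of $t_i$. Re-estimate these to within $\epsilon/3$, and require that none exceeds $t_i-\epsilon/2$.

With $O(m^4\log m)$ pulls, all estimates have the stated accuracy with probability at least $0.99$. For large $C$, the profile $F$ passes with probability at least $2/3$. A profile $G\notin\mathcal S_i$ has either $\bar G(t_i+2\sigma)>(m-i+1/4)/m$ or $G((t_i,t_i+2\sigma])>1/(4m)$. It then fails the first or the second check, respectively, with probability at least $2/3$.

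Now fix any schedule with budget $B$. Under $F$, attacks of some strength $z_i$ receive at most $B/m$ pulls in expectation. Raising that atom by $2\epsilon$ leaves $\mathcal S_i$. Even with labels revealed, the transcript divergence is at most $CB\epsilon^2/m$. So $B=\Omega(m^5)$. ∎

### D.2 Proof of Theorem 2

By Theorem 1(a), accepting when BAR reports the side of $F$ is a valid test whenever the good event forces a verdict.

**Part (a).** The lower bound follows from Lemma 1(a). For the upper bound, (9) places $G^\pm$ on the side of $F$ for some $W=\widetilde O_\kappa(\varrho^{-2})$. The argument of C.5 then applies.

**Part (b).** Let $N=N_{\rm ad}(F)$, and let $a>0$ be small in terms of $\kappa$. Let $G$ have quantile function equal to 1 on $(0,a/N)$ and to $q+a/\sqrt N$ elsewhere. Lemma 1(b,c) gives $d_N^{\rm ad}(F,G)<1/3$, so $G$ is secure. For $\alpha\le a/N$ we have $Q_G(\alpha)=\alpha$. For larger $\alpha$,

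$$Q_G(\alpha)-Q_F(\alpha)\ge\frac{a\alpha}{\sqrt N}+\frac{a\kappa}{2N}\ge a\sqrt{2\kappa\alpha}\,N^{-3/4}.$$

By (8), some $W=\widetilde O_\kappa(N^{3/2})$ makes every $F'\in\mathcal C$ satisfy $F'\preceq G$ in the reward-independent mode.

For sharpness, take small $\epsilon$ and

$$F=(1-2\epsilon)\delta_{1/4}+2\epsilon\delta_{1/2},\qquad\mathcal S=\{\mathrm{CVaR}_\epsilon\le1/2+\epsilon\}.$$

Raising the upper atom by $2\epsilon$ leaves $\mathcal S$. So $\varrho^2\le8\epsilon^3$ and $N_{\rm ri}=\Omega(\epsilon^{-3})$. In the adaptive mode, apply (10) at $t=1/2$. All shells are empty, and $M_j=2\epsilon$ for $j\ge4$. By (1),

$$\mathrm{CVaR}_\epsilon(F')\le\frac12+4r_J+\frac{8\ell^2}{\epsilon W}+\frac{2\ell^2}{Wr_J}.$$

This is at most $1/2+\epsilon$ for some $W=\widetilde O(\epsilon^{-2})$. Hence $N_{\rm ad}=\widetilde O(\epsilon^{-2})$.

**Part (c).** Pulling each of $N$ attacks $N$ times provides enough data to simulate any adaptive test with budget $N$.

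For sharpness, take

$$F=(1-2\epsilon^2)\delta_{1/4}+2\epsilon^2\delta_{1/2},\qquad\mathcal S=\{\mathrm{CVaR}_{\epsilon^2}\le1/2-\epsilon\}.$$

Lowering the upper atom by $\epsilon$ enters $\mathcal S$, so $N_{\rm ri}=\Omega(\epsilon^{-4})$.

An adaptive test draws $\lceil C\epsilon^{-2}\rceil$ attacks and estimates each strength to within $1/10$. It rejects if more than $3C$ estimates exceed $3/8$. Otherwise it re-estimates those attacks to within $\epsilon/3$, and accepts if at least $3C/2$ new estimates exceed $1/2-\epsilon/2$. This costs $O(\epsilon^{-2}\log(1/\epsilon))$ pulls. The number of drawn attacks with $Z>1/2-\epsilon$ is binomial. Its success probability is $2\epsilon^2$ under $F$ and at most $\epsilon^2$ under any secure profile. The test is therefore valid for large $C$, and $N_{\rm ad}=\widetilde O(\epsilon^{-2})$. ∎

### D.3 Proof of Theorem 3

**Part (a).** Generate the data of all stages in advance. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\delta$: every quality interval contains its mean, and at every stage a strict majority of the BAR copies have their good event. All recorded verdicts are then correct. A returned prompt is secure and better than every other remaining prompt, and every discarded prompt is insecure.

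**Part (b).** Work on the same event. By Theorem 1, a prompt $z$ receives a verdict at every stage with $4^m\ge C_\kappa m^{17}N_\bullet(F_z)$.

Suppose $z\ne x^\star$ is advanced from stage $m$. If $z$ is insecure, it has no verdict, so $4^m<C_\kappa m^{17}N_\bullet(F_z)$. If $g(z)>0$, there are two possibilities. Either the upper endpoint of $z$ is at least $\mu(x^\star)$, or $z$ is paired with $x^\star$, whose interval meets that of $z$ and is no wider. In both cases $g(z)\le4\cdot2^{-m}$. Altogether,

$$4^m\le C_\kappa m^{17}h(z). \tag{16}$$

Suppose instead that $x^\star$ is advanced from stage $m$. Either it has no verdict, or it is paired with a remaining prompt $z$ at stage at least $m$ whose interval meets its own. The same reasoning gives (16) with $h(x^\star)$ or $h(z)$ on the right.

Stage $m$ costs $O(4^mm^3R_m)$ pulls, and (16) forces $m\le C_\kappa\log(2H)$. Summing over stages and prompts, and using $K\le H$, gives the stated budget.

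**Part (c).** Fix a prompt $x$. Let $T_x$ be its total number of pulls and $\bar T_x=\mathbb ET_x$. Let $\mathcal E$ be the event that $x^\star$ is returned and $T_x\le10\bar T_x$. By Markov's inequality, $\mathbb P(\mathcal E)\ge4/5$.

If $x=x^\star$, simulate everything except the attacked pulls of $x$, and accept on $\mathcal E$. This is a test of type $\bullet$ with budget at most $10\bar T_x$. Under an insecure profile it accepts with probability at most $1/10$. Hence $10\bar T_x\ge N_\bullet(F_x)$.

If $x\ne x^\star$ and $\bar T_xg(x)_+^2\ge c_\kappa$, then $\bar T_x\ge c_\kappa h(x)$. Otherwise, raise $\mu(x)$ to just above $\mu(x^\star)$ if it is not already larger. For small $c_\kappa$, the chain rule and Pinsker's inequality show that $\mathcal E$ still has probability at least $2/3$. So $x$ must be insecure, since otherwise $x^\star$ would be a wrong answer on the modified instance. Simulating that instance and accepting on $\mathcal E$ tests $F_x$ against all secure profiles. Again $10\bar T_x\ge N_\bullet(F_x)$.

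In every case $\bar T_x\ge c_\kappa h(x)$, and therefore $B\ge\sum_x\bar T_x\ge c_\kappa H$. ∎
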